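\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\vecspan}{span}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proofpart}[2]{\par\medskip\noindent\textit{\textbf{Part #1:} (#2)}\par\nopagebreak\noindent\ignorespaces}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Representer Theorems in Reflexive Banach Spaces\\A proof by farthest points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\Large\bf Abstract}\\
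On a reflexive, strictly convex Banach space a regulariser admits a linear representer theorem exactly when it is a nondecreasing function of the norm, up to its values on countably many spheres. We give a short proof of this theorem of Schlegel. The usual argument travels around the sphere in many small tangential steps and has to control the accumulated error. We choose a farthest point of a sublevel set instead, and strict convexity forces this point to lie in the required direction. Nothing is assumed about the smoothness of the norm or the regularity of the regulariser. We also show that the companion criterion for $l^1_n$ is necessary but, for $n\geq3$, not sufficient, and we prove a corrected version.

\medskip
\noindent{\bf Keywords:} representer theorem, regularised interpolation, strict convexity, farthest points

\section{Introduction}
Many methods for learning a function from data solve a \textit{regularisation problem}
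\begin{equation}\label{eq:regularisation}
  \min\left\{\mathcal{E}\bigl((L_i(f),y_i)_{i=1}^m\bigr)+\lambda\Omega(f) : f\in\B\right\}.
\end{equation}
Here the measurements $L_i$ are continuous linear functionals on a Banach space $\B$, the \textit{error function} $\mathcal{E}$ compares them with the outputs $y_i$, and the \textit{regulariser} $\Omega\colon\B\to\R$ enters with a weight $\lambda>0$. If $\B$ is a Hilbert space and $\Omega$ a nondecreasing function of the norm, the \textit{representer theorem} reduces the search for a minimiser to the span of the data (Kimeldorf and Wahba~\cite{KW}, Sch\"olkopf, Herbrich and Smola~\cite{SHS}). In other spaces, such as the reproducing kernel Banach spaces of Zhang, Xu and Zhang~\cite{ZXZ}, one asks that a dual element of the minimiser lie in the span of the $L_i$.

\medskip
Which regularisers have this property? For Hilbert spaces the question was answered by Argyriou, Micchelli and Pontil~\cite{AMP} for differentiable $\Omega$, by Dinuzzo and Sch\"olkopf~\cite{DS} for lower semicontinuous $\Omega$, and by Yu, Cheng, Schuurmans and Szepesv\'ari~\cite{YCSS} in general. Schlegel treated uniformly convex, uniformly smooth spaces in~\cite{S1} and reflexive spaces in~\cite{S2}. The main theorem of the latter paper \cite[Theorem 3.5]{S2} says that on a reflexive, strictly convex space these regularisers are the nondecreasing, \textit{almost radially symmetric} ones. Its geometric core is older. Gudder and Strawther~\cite{GS} characterised the functions on a normed space, strictly convex or not, which do not decrease in James-orthogonal directions.

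The difficulty lies in passing from monotonicity along tangents to monotonicity in the norm. In \cite{DS,S1,S2} one first proves monotonicity along rays. One then gets from one ray to another along a polygon of tangents, and has to show that the polygon stays close to the sphere as its steps become small. To the best of our knowledge the argument of~\cite{GS} is of this type too. The estimate comes from trigonometry in~\cite{DS} and from the modulus of smoothness in~\cite{S1}. The proof in~\cite{S2} refers back to~\cite{S1} for the polygon and for a radial mollification of $\Omega$. It further uses the Beurling--Livingston theorem and an intermediate value theorem for a set-valued map.

\medskip
In this paper we replace the polygon by a single extremal choice. A sublevel set of $\Omega$ is invariant under the projections of rank one and norm one. For a compact set with this invariance, a point farthest from a vector $v\neq0$ has to lie on the line spanned by $v$. We thus reach the desired direction at once, and there is no error to estimate. The rest is the Hahn--Banach theorem and the ordinary intermediate value theorem. The farthest point argument is our contribution. The use of sublevel sets is taken from~\cite{DS}, and our last step is a variant of the two tangential moves which give monotonicity along rays in \cite{DS,S1,S2}.

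\medskip
Section~\ref{sec:prelim} fixes the notation and proves the one fact about duality mappings that we need. The main theorem is proved in Section~\ref{sec:strict}, and nothing after that section is used for it. In Section~\ref{sec:l1} we treat $l^1_n$. Section~\ref{sec:consequences} recovers the second main result of~\cite{S2}, that the space determines the solution. In Section~\ref{sec:examples} we show that two statements of~\cite{S2} on spaces which are not strictly convex, the ``if'' parts of its Lemma 3.2 and Theorem 3.7, are false as stated. Our Lemma~\ref{lma:common} and Theorem~\ref{thm:l1} are corrected versions. Statement numbers for \cite{S2,S3} refer to the arXiv versions.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\B$ is a real reflexive Banach space of dimension at least two, the outputs $y_i$ are arbitrary real numbers, and $\N_m=\{1,\dots,m\}$. The assumptions on the dimension and the outputs are tacit in the proofs of~\cite{S2}, and we return to them in Section~\ref{sec:assumptions}. Recall that $\B$ is \textit{strictly convex} if $\norm{f+g}<\norm f+\norm g$ for all linearly independent $f,g$.

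For a nondecreasing $h\colon[0,\infty)\to\R$ we write $h(r-)$ and $h(r+)$ for the one-sided limits, with $h(0-)=h(0)$. Both equal $h(r)$ for all but countably many $r$, and
\begin{equation}\label{eq:limits}
  h(r+)\leq h(s-)\qquad\text{for } r<s.
\end{equation}

\subsection{Regularised Interpolation}
As in \cite{AMP,S2} we work with the \textit{regularised interpolation problem}
\begin{equation}\label{eq:interpolation}
  \min\{\Omega(f): f\in A\},\qquad A=\{f\in\B : L_i(f)=y_i\ \forall i\in\N_m\}.
\end{equation}
A representer theorem for \eqref{eq:interpolation} gives one for \eqref{eq:regularisation} whenever \eqref{eq:regularisation} has a minimiser, because the error term is constant on each set of the form $A$.

We call a nonempty set of this form a \textit{feasible set} and write $S(A)$ for the set of its points of least norm. Since $A$ is closed and convex and $\B$ is reflexive, $S(A)$ is nonempty. If $\B$ is strictly convex it is a single point, as the midpoint of two such points would have smaller norm.

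\subsection{Duality mappings}
The \textit{duality mapping} of $\B$ is
\[
  J(f)=\{L\in\B^\ast : L(f)=\norm f^2,\ \norm L=\norm f\}.
\]
The following criterion is standard, see Micchelli and Pontil \cite[Theorem 1]{MP}.

\begin{proposition}\label{prop:least}
A point $f\in A$ satisfies $J(f)\cap\vecspan\{L_i\}\neq\emptyset$ if and only if $f\in S(A)$.
\end{proposition}

\begin{proof}
Both conditions hold if $f=0$, so let $f\neq0$. Any $L\in J(f)\cap\vecspan\{L_i\}$ is constant on $A$, so $\norm f^2=L(g)\leq\norm f\norm g$ for all $g\in A$. Conversely, if $f\in S(A)$ then $f$ has distance $\norm f$ from $Z=\bigcap_i\ker L_i$. By Hahn--Banach there is an $L$ of norm one which vanishes on $Z$ and has $L(f)=\norm f$. Then $L\in\vecspan\{L_i\}$ and $\norm f L\in J(f)$.
\end{proof}

\section{Existence of Representer Theorems}\label{sec:existence}
We use the notion of admissibility from \cite[Definition 3.1]{S2}.

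\begin{definition}[Admissible regulariser]
A solution $f$ of \eqref{eq:interpolation} is a \textit{representer solution} if $J(f)\cap\vecspan\{L_i\}\neq\emptyset$. A function $\Omega\colon\B\to\R$ is \textit{admissible} if \eqref{eq:interpolation} has a representer solution for all $m$ and all data with $A\neq\emptyset$.
\end{definition}

\begin{lemma}\label{lma:common}
$\Omega$ is admissible if and only if, for every feasible set $A$, some point of $S(A)$ minimises $\Omega$ on $A$.
\end{lemma}

\begin{proof}
This is the definition combined with Proposition~\ref{prop:least}.
\end{proof}

We say that $\Omega$ satisfies the \textit{tangential bound} if the condition of the lemma holds whenever $A$ is a closed affine hyperplane. For a hyperplane at distance $r$ from the origin, $S(A)$ is the face of the ball of radius $r$ which it exposes, so this is the condition of \cite[Lemma 3.2]{S2}. Every admissible regulariser satisfies it.

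\subsection{Strictly Convex Spaces}\label{sec:strict}

\begin{lemma}\label{lma:monotone}
Let $\B$ be strictly convex and let $\Omega$ satisfy the tangential bound. If $\norm f<\norm g$ then $\Omega(f)\leq\Omega(g)$.
\end{lemma}

\begin{proof}
If $f=0$, use a closed hyperplane through $0$ and $g$. Otherwise we may assume that $f$ and $g$ are linearly independent, since if they are not we can compare both with a vector of intermediate norm outside their span. Let $X=\vecspan\{f,g\}$ and
\[
  C=\{x\in X : \norm x\leq\norm g,\ \Omega(x)\leq\Omega(g)\}.
\]
We have to show that $f\in C$.

\proofpart{1}{$C$ is invariant under projections}
Let $\Sigma$ be the unit circle of $X^\ast$. By compactness and strict convexity, each $L\in\Sigma$ has exactly one unit vector $u_L\in X$ with $L(u_L)=1$. It depends continuously on $L$, because if $L_k\to L$ then every cluster point of $(u_{L_k})$ has this defining property. Put
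\[
  P_Lx=L(x)\,u_L,\qquad x\in X.
\]
Extend $L$ to a functional of norm one on $\B$. The hyperplane $\{L=L(x)\}$ contains $x$, and $P_Lx$ is its unique point of least norm. Hence $\norm{P_Lx}\leq\norm x$ and $\Omega(P_Lx)\leq\Omega(x)$. So $P_L$ maps $C$ into itself, and therefore also the compact set $\overline C$ into itself.

\proofpart{2}{A farthest point}
Write $\norm g=(1+2\eps)\norm f$ with $\eps>0$. Let $z\in\overline C$ be farthest from $-\eps f$, at distance $R$ say, and choose $L\in\Sigma$ with $L(z+\eps f)=R$. Since $g\in C$, strict convexity gives
\begin{equation}\label{eq:far}
  L(z)+\eps L(f)=R\geq\norm{g+\eps f}>\norm g-\eps\norm f=(1+\eps)\norm f.
\end{equation}
The functional $L$ also takes the value $R$ at $P_Lz+\eps f$, and this vector has norm at most $R$ because $P_Lz\in\overline C$. By the uniqueness of $u_L$,
\[
  L(z)\,u_L+\eps f=R\,u_L.
\]
Thus $f=\pm\norm f u_L$. With the minus sign \eqref{eq:far} would give $L(z)>\norm g\geq\norm z$, which is impossible. So $f=\norm f u_L$, and \eqref{eq:far} says that $L(z)>\norm f$.

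\proofpart{3}{Two projections lead to $f$}
As $z\in\overline C$, there is an $x\in C$ with $L(x)>\norm f$. The function $M\mapsto L(P_Mx)$ is continuous on the connected set $\Sigma$. It equals $L(x)$ at $M=L$ and vanishes at an $M$ with $M(x)=0$. Hence $L(P_Mx)=\norm f$ for some $M\in\Sigma$, and
\[
  f=\norm f u_L=P_LP_Mx\in C.\qedhere
\]
\end{proof}

The equivalence of (i) and (iii) below is \cite[Theorem 3.5]{S2}. Condition (ii) is the form in which the answer appears in~\cite{YCSS} for inner product spaces, and it is also used in~\cite{S1}.

\begin{theorem}\label{thm:main}
Let $\B$ be reflexive and strictly convex with $\dim\B\geq2$. For any function $\Omega\colon\B\to\R$ the following are equivalent.
\begin{enumerate}[(i)]
\item $\Omega$ is admissible.
\item $\Omega(f)\leq\Omega(g)$ whenever $\norm f<\norm g$.
\item There is a nondecreasing $h\colon[0,\infty)\to\R$ such that
\[
  h(\norm f-)\leq\Omega(f)\leq h(\norm f+)\qquad\text{for all } f\in\B.
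\]
That is, $\Omega(f)=h(\norm f)$ unless $\norm f$ is one of the at most countably many radii where $h$ jumps, and there $\Omega(f)$ may be any value between the one-sided limits.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lma:common} and~\ref{lma:monotone} show that (i) implies (ii). Assume (ii). The point of least norm in a feasible set has strictly smaller norm than every other point of that set. So it minimises $\Omega$ there, and Lemma~\ref{lma:common} gives (i). Moreover (iii) holds with $h(r)=\Omega(re)$ for any fixed unit vector $e$. Finally (iii) implies (ii) by \eqref{eq:limits}.
\end{proof}

\subsection{The non-strictly convex space \texorpdfstring{$l^1_n$}{l1n}}\label{sec:l1}
Let $\B=l^1_n$ with $n\geq2$ and standard basis $e_1,\dots,e_n$. A \textit{face of radius $r$} is a set $S(H)$, where $H$ is a hyperplane at distance $r\geq0$ from the origin. These faces cover the sphere of radius $r$, each of them contains a vertex $\pm re_j$, and each vertex is itself a face.

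\begin{lemma}\label{lma:l1}
If $\Omega\colon l^1_n\to\R$ satisfies the tangential bound, then $\Omega(se_j)\leq\Omega(g)$ whenever $\abs s<\norm g$.
\end{lemma}

\begin{proof}
If $L(e_k)=1$ and $\abs{L(e_i)}<1$ for $i\neq k$, then $te_k$ is the only point of least norm in $\{L=t\}$. Taking $t=L(g)$ and varying $L$ we find
\begin{equation}\label{eq:vertex}
  \Omega(te_k)\leq\Omega(g)\qquad\text{whenever } \abs{t-g_k}<\norm g-\abs{g_k}.
\end{equation}
In particular $\Omega(se_j)\leq\Omega(te_k)$ for $\abs s<\abs t$ and $j\neq k$. The same follows for $j=k$ by passing through another axis. Now choose $k$ with $\abs{g_k}<\norm g$. The interval of $t$ in \eqref{eq:vertex} is nonempty and has $\norm g$ or $-\norm g$ as an endpoint, so it contains a $t$ with $\abs t>\abs s$. Then $\Omega(se_j)\leq\Omega(te_k)\leq\Omega(g)$.
\end{proof}

The condition in (a) below is that of \cite[Theorem 3.7]{S2}, and (b) says what has to be added to it.

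\begin{theorem}\label{thm:l1}
Let $\Omega\colon l^1_n\to\R$ with $n\geq2$.
\begin{enumerate}[(a)]
\item $\Omega$ satisfies the tangential bound if and only if $\overline\Omega(F)=\min_F\Omega$ exists for every face $F$ and there is a nondecreasing $h\colon[0,\infty)\to\R$ with
\[
  h(r-)\leq\overline\Omega(F)\leq h(r+)\qquad\text{for every face $F$ of radius $r$.}
\]
If in addition $h$ is continuous at $r$, the minimum is attained at every vertex of $F$.
\item $\Omega$ is admissible if and only if it has the form in (a), attains its minimum on $S(A)$ for every feasible set $A$, and satisfies $\Omega(f)\leq h(\norm f+)$ for every $f$ with a zero coordinate.
\end{enumerate}
\end{theorem}

\begin{proof}
Since the faces cover each sphere, the form in (a) and \eqref{eq:limits} imply
\begin{equation}\label{eq:lower}
  h(r+)\leq\Omega(g)\qquad\text{whenever } r<\norm g.
\end{equation}

\proofpart{1}{The tangential bound}
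Assume the tangential bound. Then the minima $\overline\Omega(F)$ exist. By Lemma~\ref{lma:l1} the function $h(r)=\Omega(re_1)$ is nondecreasing, $\Omega\geq h(r-)$ on the sphere of radius $r$, and $\Omega\leq h(r+)$ at its vertices. This gives the form in (a). Conversely, given that form, \eqref{eq:lower} shows that a minimiser of $\Omega$ on $S(H)$ minimises it on $H$. If $h$ is continuous at $r$, then $\overline\Omega=h(r)$ on all faces of radius $r$, the vertices included.

\proofpart{2}{Admissibility}
Let $\Omega$ be admissible. The first two conditions in (b) follow from Lemma~\ref{lma:common} and Part 1. If $f_j=0$ and $s>\norm f$, then
\[
  \norm{(1-t)f+tse_j}=\abs{1-t}\norm f+\abs t s>\norm f\qquad\text{for } t\neq0.
\]
So $f$ is the only point of least norm on the line through $f$ and $se_j$, which is a feasible set. Hence $\Omega(f)\leq\Omega(se_j)\leq h(s+)$, and we let $s$ decrease to $\norm f$.

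Conversely assume the three conditions, and let $A$ be a feasible set at distance $r$ from the origin. If $A$ is a point there is nothing to prove. Otherwise take a line in $A$ through a point of $S(A)$. Along this line the norm is piecewise affine and tends to infinity in both directions. It therefore attains its minimum $r$ at a breakpoint, where some coordinate vanishes. Thus $\min_{S(A)}\Omega\leq h(r+)$. By \eqref{eq:lower} this is also the minimum of $\Omega$ on $A$, and Lemma~\ref{lma:common} applies.
\end{proof}

\section{Consequences and Optimality}\label{sec:consequences}

\subsection{The space determines the solution}
The following result is \cite[Theorem 4.2]{S2}.

\begin{theorem}
Let $\Omega$ be admissible and $A$ a feasible set. Every representer solution of \eqref{eq:interpolation} lies in $S(A)$, and every point of $S(A)$ lies in a common exposed face with a representer solution. If $\B$ is strictly convex, the point of least norm in $A$ is the only representer solution.
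\end{theorem}

\begin{proof}
The first claim is contained in Proposition~\ref{prop:least}. Let $f$ be a representer solution and $L\in J(f)\cap\vecspan\{L_i\}$. As $L$ is constant on $A$, all of $S(A)$ lies in the face of the ball of radius $\norm f$ exposed by $L$. If $\B$ is strictly convex then $S(A)=\{f\}$.
\end{proof}

\subsection{The standing assumptions}\label{sec:assumptions}
In dimension one the feasible sets are the points and the whole line. Every $\Omega$ with a minimum at $0$ is then admissible, so Theorem~\ref{thm:main} needs $\dim\B\geq2$. Reflexivity served only to make $S(A)$ nonempty and plays no role in Lemma~\ref{lma:monotone}.

Suppose the outputs are restricted to a set $Y\subseteq\R$ containing a nonzero number. If $0\in Y$, rescaling the $L_i$ produces the same feasible sets and nothing changes. If $0\notin Y$, no feasible set contains the origin, so $\Omega(0)$ is arbitrary. Every closed hyperplane missing the origin is still feasible, and the proof of Lemma~\ref{lma:monotone} applies to $f\neq0$ with $C\cup\{0\}$ in place of $C$. Theorem~\ref{thm:main} then holds on $\B\setminus\{0\}$, with $h$ defined on $(0,\infty)$.

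\section{Examples}\label{sec:examples}
On $l^1_n$ consider the continuous, coercive regulariser
\[
  \Omega(f)=\norm f+\abs{f_1f_2}.
\]
It is at least the norm and agrees with the norm at the vertices. So $\overline\Omega(F)=r$ for every face of radius $r$, and $\Omega$ satisfies the tangential bound.

For $n=2$ the feasible sets are points, hyperplanes and the whole plane, so the tangential bound is equivalent to admissibility. Thus $\Omega$ is admissible, although it is not constant on any sphere of positive radius. Strict convexity cannot be dropped from Theorem~\ref{thm:main}.

For $n\geq3$ impose the constraints
\[
  f_1-f_2=0,\qquad 5f_1+2f_3=10,\qquad f_i=0\quad(i>3).
\]
The feasible set is the line through $p=2e_1+2e_2$ and $q=5e_3$. Since $\norm{(1-t)p+tq}=4\abs{1-t}+5\abs t$, its only point of least norm is $p$. But $\Omega(p)=8>5=\Omega(q)$, so $\Omega$ is not admissible. This disproves the ``if'' parts of Lemma 3.2 and Theorem 3.7 of~\cite{S2}, the first of which is restated in \cite[Lemma 2.3]{S3}. The proof given there moves a feasible point within a face exposed by some $\hat L\in\vecspan\{L_i\}$. Such a move preserves the value of $\hat L$, but need not preserve the values of the individual $L_i$. In a strictly convex space the faces are points and the problem does not arise.

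\begin{thebibliography}{99}

\bibitem{AMP}
A.~Argyriou, C.~A. Micchelli and M.~Pontil.
When is there a representer theorem? Vector versus matrix regularizers.
\textit{J. Mach. Learn. Res.} 10 (2009), 2507--2529.

\bibitem{DS}
F.~Dinuzzo and B.~Sch\"olkopf.
The representer theorem for Hilbert spaces: a necessary and sufficient condition.
In \textit{Advances in Neural Information Processing Systems 25} (2012). arXiv:1205.1928.

\bibitem{GS}
S.~Gudder and D.~Strawther.
Orthogonally additive and orthogonally increasing functions on vector spaces.
\textit{Pacific J. Math.} 58 (1975), 427--436.

\bibitem{KW}
G.~Kimeldorf and G.~Wahba.
Some results on Tchebycheffian spline functions.
\textit{J. Math. Anal. Appl.} 33 (1971), 82--95.

\bibitem{MP}
C.~A. Micchelli and M.~Pontil.
A function representation for learning in Banach spaces.
In \textit{Learning Theory (COLT 2004)}, Springer, 255--269.

\bibitem{S1}
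K.~Schlegel.
When is there a representer theorem? Nondifferentiable regularisers and Banach spaces.
arXiv:1804.09605 (2018).

\bibitem{S2}
K.~Schlegel.
When is there a representer theorem? Reflexive Banach spaces.
arXiv:1809.10284 (2018), version of May 2019.

\bibitem{S3}
K.~Schlegel.
Approximate representer theorems in non-reflexive Banach spaces.
In \textit{Algorithmic Learning Theory}, PMLR 117 (2020), 827--844. arXiv:1911.00433.

\bibitem{SHS}
B.~Sch\"olkopf, R.~Herbrich and A.~J. Smola.
A generalized representer theorem.
In \textit{Computational Learning Theory (COLT 2001)}, Springer, 416--426.

\bibitem{YCSS}
Y.-L. Yu, H.~Cheng, D.~Schuurmans and C.~Szepesv\'ari.
Characterizing the representer theorem.
In \textit{Proceedings of the 30th International Conference on Machine Learning} (2013).

\bibitem{ZXZ}
H.~Zhang, Y.~Xu and J.~Zhang.
Reproducing kernel Banach spaces for machine learning.
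\textit{J. Mach. Learn. Res.} 10 (2009), 2741--2775.

\end{thebibliography}

\end{document}
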